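\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}[prop]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Maxmin allocations at a universal geometric rate\\
in cooperative and competitive fair division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maxmin division of a completely divisible good among $m$ players or weighted coalitions. Dall'Aglio and Di Luca proved that a subgradient method converges under two assumptions on the preferences, and left its efficiency open. We give a method which at each step assigns for good some pieces of the optimal partition. For any chosen $\theta\in(0,1)$ its relative error after $t$ steps is at most $m^2\theta^t$, whatever the preferences and the weights. A step needs $2m$ integrals and a random sample of polynomial size. The two assumptions can be dropped at the cost of about twice as many steps. We also prove that every method which, like the subgradient and cutting plane methods, observes only the values of maxsum partitions needs a number of steps larger by a factor of order $m$.
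\end{abstract}

\section{Introduction}

Agreeing on what a fair division is does not tell anyone where to cut. Suppose that the guests at a party accept that the one who is served worst should be served as well as possible. Their host still has to find such a division of the cake, and would like the number of attempts not to grow with the size of the party. Dubins and Spanier \cite{ds} proved that this maxmin division exists whenever the preferences are nonatomic measures. Legut and Wilczy\'nski \cite{lw} described it through weighted densities, and Elton et al.\ \cite{ehk} and Legut \cite{l} bounded its value. Dall'Aglio \cite{d} expressed the value as the minimum of a convex function. Dall'Aglio et al.\ \cite{dbt} extended the problem to weighted coalitions.

Dall'Aglio and Di Luca \cite{dd} turned these facts into an algorithm. Each step computes the partition that maximizes a weighted sum of the $m$ utilities, and uses the resulting \emph{partition value vector} (PVV) as a subgradient. Their main result \cite[Propositions 4.5 and 4.6]{dd} is that the upper bounds converge to the maxmin value under mutual absolute continuity, and that the PVVs and the lower bounds converge if relative disagreement holds too. No rate is given, and computational efficiency is listed as an open issue. The lower bounds were later sharpened by combining several PVVs \cite{dd2}.

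General convex optimization does supply a rate. Cutting plane methods \cite{ny,va} reach relative error $\eps$ with $O(m\log(m/\eps))$ PVVs, so they spend about $m$ steps on each halving of the error. For the related problem of semi-discrete optimal transport a damped Newton method converges geometrically \cite{kmt}, but it needs regular data and its rate depends on them.

Here we obtain a rate that depends neither on $m$ nor on the data. The host keeps an undivided remainder, replaces it by finitely many homogeneous goods, and solves a Nash bargaining problem for these goods. The solution shows who owns almost all of the remainder in the true maxmin partition. Our main result, Proposition \ref{main}, gives the convergence of the bounds, of the PVVs and of the partition itself at any prescribed geometric rate. Proposition \ref{general} removes both assumptions and reaches relative error $\eps$ in
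\[
10+2\,\frac{\log(1/\eps)}{\log m}
\]
steps, each with $2m$ integrals and a sample whose size is polynomial in $m$, up to a logarithmic factor. The method works from the same densities as that of \cite{dd}, but it samples them besides integrating them. Some such addition cannot be avoided: by Proposition \ref{lower}, a method that sees only PVVs needs of the order of $m\log(1/\eps)/\log m$ steps.

Several ideas are borrowed. Bracketing a solution by means of a sample and discarding what lies outside the bracket goes back to Floyd and Rivest \cite{fr}. Tokuyama and Nakano \cite{tn} used randomized splitting to solve transportation problems with few destinations in linear time, and theirs is the closest algorithm we know. Proposition \ref{stab} is a counterpart of a stability estimate of Bansil and Kitagawa \cite[Theorem 1.3]{bk}. In those works all destinations measure a piece in the same unit and their quotas are known. In the maxmin problem the quota and the rates of exchange between utilities are both unknown, and the bargaining step is what handles this. The hard examples follow the nesting principle of Nemirovski and Yudin \cite{ny}, which has to be rebuilt so that the convex functions come from a cake.

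Section 2 recalls the model and its geometry. Section 3 derives bounds for the value and for the optimal pieces. Section 4 proves convergence, discusses the cost of the algorithm and presents the hard examples. Section 5 lists what is left open.

\section{The model and the maxmin problem among coalitions}

The good is a Borel subset $C$ of a Euclidean space, and each player has a probability measure on it. The players form disjoint coalitions with positive weights, indexed by $M=\{1,\dots,m\}$, $m\ge2$. As in \cite{dbt,dd}, the density of a coalition is the pointwise maximum of the densities of its members, divided by its weight. We write $\mu_j$ for the resulting measure of coalition $j$ and put
\[
c_j=\mu_j(C),\qquad c=\min_j c_j,\qquad
\nu=\frac1m\sum_j\frac{\mu_j}{c_j},\qquad f_j=\frac{d\mu_j}{d\nu},
\]
and $f=(f_1,\dots,f_m)$. The particular choice of $\nu$ matters only for the bound $f_j\le mc_j$, used in Propositions \ref{general} and \ref{finite}. The maxmin value is
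\[
v=\max_{(B_1,\dots,B_m)}\ \min_{j\in M}\mu_j(B_j),
\]
the maximum being over measurable partitions of $C$. In the competitive case the coalitions are single players and all $c_j$ equal $1$.

We consider three assumptions.
\begin{description}
\item[a)] \emph{Complete divisibility (CD):} the measures $\mu_j$ are nonatomic.
\item[b)] \emph{Mutual absolute continuity (MAC):} every $f_j$ is positive $\nu$-almost everywhere.
\item[c)] \emph{Relative disagreement (RD):} $\nu\{f_j=rf_i>0\}=0$ for all $i\ne j$ and $r>0$.
\end{description}
The assumptions with these names in \cite{dd} concern single players and imply ours. For (RD), note that if two coalitions have proportional densities on a set of positive measure, then so do two of their members on a subset of positive measure. We always assume (CD). Relations between subsets of $C$ are meant up to null sets.

\subsection{The geometry of maxsum partitions}

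The set $\mathcal P$ of the vectors $(\mu_j(B_j))_{j\in M}$ given by all partitions is compact and convex \cite{ds}. Averaging the $m$ partitions that give everything to one coalition shows that $c/m\le v\le c$.

For a nonzero $\alpha\ge0$, a \emph{maxsum partition} $B^\alpha$ gives each point to a coalition with the largest $\alpha_jf_j$. Its PVV is $u^\alpha=(\mu_j(B^\alpha_j))_{j\in M}$. If $\Delta$ denotes the unit simplex, then
\[
g(\alpha):=\int_C\max_j\alpha_jf_j\,d\nu=\ip{\alpha}{u^\alpha}=\max_{u\in\mathcal P}\ip{\alpha}{u},
\qquad v=\min_{\alpha\in\Delta}g(\alpha),
\]
the last equality by the minimax theorem (see \cite{d}). Fix a minimizer $\alpha^*$ and a maxmin partition $B^*$. From $\alpha^*_jc_j\le g(\alpha^*)=v\le c$ we get
\begin{equation}\label{start}
\sum_j\alpha^*_jc_j\le mc\le m^2v .
\end{equation}
Since $v\le\sum_j\alpha^*_j\mu_j(B^*_j)\le g(\alpha^*)=v$, the partition $B^*$ is maxsum for $\alpha^*$. Under (MAC) a coalition with coefficient zero receives a null set. Hence $\alpha^*>0$, and $\mu_j(B^*_j)=v$ for all $j$. Under (MAC) and (RD) every $\alpha$ has just one maxsum partition, so $B^*$ is unique.

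\section{Bounds for the maxmin value and for the optimal pieces}

In this section (MAC) and (RD) hold. We first name the information that is carried from one step to the next.

\begin{defin}
A \emph{partial division} is a partition $(A_1,\dots,A_m,U)$ of $C$. We call $U$ the remainder and write $a_j=\mu_j(A_j)$, $R_j=\mu_j(U)$. The partial division is \emph{$\Phi$-correct} if $A_j\subseteq B^*_j$ for all $j$ and $\ip{\alpha^*}{R}\le\Phi$.
\end{defin}

The number $\Phi$ will be known although $\alpha^*$ is not. Fix a $\Phi$-correct partial division. If $U$ is null then $B^*$ has been found, so let all $R_j$ be positive.

An \emph{$i$-cone} is a subset of $(0,\infty)^m$ defined by one condition for each $j\ne i$, of the form $z_j/z_i<r_j$ or $z_j/z_i\le r_j$. For $K\subseteq(0,\infty)^m$ let $\mu^U_i(K)=\mu_i\{x\in U:f(x)\in K\}$.

\begin{defin}
Let $0<\eta<1$. A list $z^1,\dots,z^N\in(0,\infty)^m$ is an \emph{$\eta$-model} of $U$ if the numbers $\hat\mu_i(K)=\sum_{l:\,z^l\in K}z^l_i$ satisfy
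\[
|\hat\mu_i(K)-\mu^U_i(K)|\le\eta R_i\qquad\text{for every $i\in M$ and every $i$-cone $K$.}
\]
\end{defin}

We think of $z^l$ as a homogeneous good worth $z^l_j$ to coalition $j$. The size of a model need not depend on the preferences or on $U$.

\begin{prop}\label{model}
(a) An $\eta$-model with at most $(m^3/\eta)^m$ goods is obtained by cutting $U$ at quantiles of the ratios $f_j/f_i$.

(b) Draw $x_1,\dots,x_N$ independently from the probability density $\rho=\frac1m\sum_jf_j/R_j$ on $U$, and let $z^l=f(x_l)/(N\rho(x_l))$. For $0<\pi<1$, a size $N=O(m^2\eta^{-2}\log(m/(\eta\pi)))$ makes this an $\eta$-model with probability at least $1-\pi$.
\end{prop}

\begin{proof}
(a) Let $q=\lceil m/\eta\rceil$. By (RD), for each ordered pair $(i,j)$ there are $q-1$ values of $f_j/f_i$ which divide $U$ into $q$ slabs of $\mu_i$-measure $R_i/q$. These values define $h\le m^3/\eta-1$ hyperplanes in $\mathbb R^m$, hence at most $(h+1)^m$ open convex cones. For each such cone whose preimage $E$ under $f$ in $U$ is not null, take the good $\int_Ef\,d\nu$. It lies in the same cone. So $E$ contributes equally to $\hat\mu_i(K)$ and $\mu_i^U(K)$, unless it lies in one of the at most $m-1$ slabs containing a threshold of the $i$-cone $K$ in their interior. The error is at most $(m-1)R_i/q\le\eta R_i$.

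(b) Fix $i$ and let $\psi=f_i/(R_i\rho)$. Then $0\le\psi\le m$ and $\mathbb E\psi=1$, so $\mathbb E\psi^2\le m$. The quantity $Z=\sup_K|\hat\mu_i(K)-\mu_i^U(K)|/R_i$ is the largest deviation of the sample mean of $\psi\mathbf 1_{\{f\in K\}}$ from its expectation. The $i$-cones cut at most $D=(N+1)^{m-1}$ subsets out of $N$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums (see \cite{blm}) give
\[
\mathbb EZ\le2\sqrt{2\,\mathbb E\psi^2\,\log(2D)/N}\le m\sqrt{8\log(N+1)/N}.
\]
Changing one $x_l$ changes $Z$ by at most $m/N$. The bounded differences inequality \cite{blm} therefore gives $\mathbb P(Z>\mathbb EZ+\eta/2)\le\exp(-N\eta^2/(2m^2))$. For $N$ of the stated order the first bound is at most $\eta/2$ and the second at most $\pi/m$. A union bound over $i$ ends the proof.
\end{proof}

Fix an $\eta$-model. A division $\xi$ of its goods gives coalition $j$ a fraction $\xi_{jl}$ of good $l$. It is maxsum for $\beta>0$ if $\xi_{jl}>0$ only when $\beta_jz^l_j$ is largest. In that case
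\begin{equation}\label{transfer}
\Big|\sum_l\xi_{jl}z^l_j-\mu_j(U\cap B^\beta_j)\Big|\le\eta R_j\qquad(j\in M).
\end{equation}
Indeed, $j$ receives in full the goods where $\beta_jz_j$ is strictly largest, and nothing outside those where it is weakly largest. Both conditions define $j$-cones, and by (RD) both cones have $\mu^U_j$-measure $\mu_j(U\cap B_j^\beta)$.

The first bounds come from a linear program.

\begin{prop}\label{value}
Let $\hat g(\alpha)=\ip{\alpha}{a}+\sum_l\max_j\alpha_jz^l_j$ and
\begin{equation}\label{ell}
\hat v=\min\{\hat g(\alpha):\alpha\in\Delta,\ \ip{\alpha}{R}\le\Phi\},\qquad
\ell=\max\{0,\hat v-\eta\Phi\}.
\end{equation}
Then $\hat g(\alpha^*)\le v+\eta\Phi$ and $\ell\le v\le\ell+2\eta\Phi$.
\end{prop}

\begin{proof}
Let $g_U(\alpha)=\ip{\alpha}{a}+\int_U\max_j\alpha_jf_j\,d\nu$. Correctness gives
\begin{equation}\label{split}
a_j+\mu_j(U\cap B_j^*)=v\qquad(j\in M).
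\end{equation}
Thus $g_U\ge v$ on $\Delta$, with equality at $\alpha^*$. By \eqref{transfer} we have $|\hat g(\alpha)-g_U(\alpha)|\le\eta\ip{\alpha}{R}$ for $\alpha>0$, and by continuity on all of $\Delta$. Since $\alpha^*$ is feasible in \eqref{ell}, we obtain $v-\eta\Phi\le\hat v\le\hat g(\alpha^*)\le v+\eta\Phi$.
\end{proof}

We pass from the value to the pieces. If a maxsum partition gives nobody much more than $v$, then it misplaces little of the cake, even when its coefficients are far from $\alpha^*$.

\begin{prop}\label{stab}
Let $\beta>0$ and $D_j=U\cap B^\beta_j$. For every $i\in M$,
\[
\beta_i\,\mu_i(D_i\setminus B^*_i)\le\sum_j\beta_j\big(a_j+\mu_j(D_j)-v\big)_+ .
\]
\end{prop}

\begin{proof}
Let $S=\{j:\beta_j/\alpha^*_j\ge\beta_i/\alpha^*_i\}$, $D=\bigcup_{j\in S}D_j$ and $E=U\cap\bigcup_{j\in S}B^*_j$. Take $j\in S$. On $B^*_j$ we have $\alpha_j^*f_j\ge\alpha^*_kf_k$ for all $k$. Hence $\beta_jf_j>\beta_kf_k$ there for $k\notin S$, which shows $E\subseteq D$. We also have $\beta_jf_j\ge\beta_if_i$ on $B^*_j$. If $j\neq i$, this forces a tie on $D_i\cap B^*_j$, which is therefore null by (RD). So $D_i\setminus B^*_i\subseteq D\setminus E$. With $\varphi=\max_j\beta_jf_j$, and using \eqref{split},
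\[
\sum_{j\in S}\beta_j\mu_j(D_j)=\int_E\varphi\,d\nu+\int_{D\setminus E}\varphi\,d\nu
\ge\sum_{j\in S}\beta_j(v-a_j)+\beta_i\mu_i(D_i\setminus B^*_i).\qedhere
\]
\end{proof}

This estimate is in the units of $\beta$, whereas progress is measured in the units of $\alpha^*$. The Nash bargaining solution links the two. For a division $\xi$ of the model define the surpluses
\[
y_j(\xi)=a_j+\sum_l\xi_{jl}z^l_j+2\eta R_j-\ell .
\]
If $\xi^*$ is maxsum for $\alpha^*$, then \eqref{transfer}, \eqref{split} and $\ell\le v$ give
\begin{equation}\label{slater}
y_j(\xi^*)\ge\eta R_j>0\qquad(j\in M).
\end{equation}
So there is a division $\xi$ which solves
\begin{equation}\label{nash}
\max\Big\{\sum_j\log y_j(\xi):\ y(\xi)>0\Big\}.
\end{equation}
Put $y=y(\xi)$ and $\beta_j=1/y_j$. For $i\ne j$ and $r\ge0$ let
\[
K_{ij}(r)=\{z\in(0,\infty)^m:\ \beta_iz_i>\beta_kz_k\text{ for all }k\ne i,\ \ z_j\ge rz_i\}.
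\]
Define thresholds and enlarged pieces by
\begin{align}
r_{ij}&=\inf\{r\ge0:\ \hat\mu_i(K_{ij}(r))\le my_i+2\eta R_i\},\label{thr}\\
A_i^+&=A_i\cup\{x\in U:\ f_j(x)<r_{ij}f_i(x)\text{ for all }j\ne i\}.\label{grow}
\end{align}
As $K_{ij}(\beta_i/\beta_j)$ is empty, $r_{ij}\le\beta_i/\beta_j$. The points added to $A_i$ thus lie in $B_i^\beta$, and the new pieces are disjoint. Let $U^+$ be the new remainder.

\begin{prop}\label{step}
We have $r_{ij}\le\alpha^*_i/\alpha^*_j$ for all $i\neq j$, and $(A^+_1,\dots,A^+_m,U^+)$ is $10m^3\eta\Phi$-correct.
\end{prop}

\begin{proof}
By first-order optimality in \eqref{nash}, $\xi$ maximizes $\ip{\beta}{y(\cdot)}$ over all divisions, so it is maxsum for $\beta$. Comparing it with $\xi^*$ and using \eqref{slater}, we get
\begin{equation}\label{n1}
\eta\ip{\beta}{R}\le\ip{\beta}{y}=m .
\end{equation}
Proposition \ref{value} gives
\begin{equation}\label{n2}
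\ip{\alpha^*}{y}\le\hat g(\alpha^*)+2\eta\Phi-\ell\le5\eta\Phi .
\end{equation}
Let $D_j=U\cap B_j^\beta$. By \eqref{transfer} and $\ell\le v$ we have $a_j+\mu_j(D_j)-v\le y_j$. Proposition \ref{stab} then yields
\begin{equation}\label{n3}
\mu_i(D_i\setminus B^*_i)\le my_i .
\end{equation}

Each $K_{ij}(r)$ is the difference of two nested $i$-cones, so $\hat\mu_i$ and $\mu_i^U$ differ on it by at most $2\eta R_i$. Let $r^*=\alpha^*_i/\alpha^*_j$. Apart from a null set of ties, the points of $U$ with $f\in K_{ij}(r^*)$ lie in $D_i\setminus B^*_i$. By \eqref{n3}, $r^*$ is admissible in \eqref{thr}, so $r_{ij}\le r^*$. It follows from \eqref{grow} that $A_i^+\subseteq B_i^*$.

The sets $K_{ij}(r)$ decrease with $r$, so for all $r>r_{ij}$ we have
\[
\mu^U_i(K_{ij}(r))\le my_i+4\eta R_i .
\]
This extends to $r=r_{ij}$ because $\{f_j=r_{ij}f_i\}$ is null. Almost every point of $U^+$ has $f\in K_{ij}(r_{ij})$ for some $i\ne j$, and there $\varphi=\max_k\beta_kf_k$ equals $\beta_if_i$. By \eqref{n1},
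\[
\int_{U^+}\varphi\,d\nu\le(m-1)\sum_i\beta_i(my_i+4\eta R_i)\le(m-1)(m^2+4m)\le2m^3 .
\]
Since $f_j\le y_j\varphi$, we get $\mu_j(U^+)\le2m^3y_j$. Now \eqref{n2} gives $\sum_j\alpha_j^*\mu_j(U^+)\le10m^3\eta\Phi$.
\end{proof}

\section{The remainder method}

We now repeat the construction. Choose $\theta\in(0,1)$ and let
\[
\eta=\frac{\theta}{10m^3},\qquad\Phi_t=\theta^tmc .
\]
Start from $A^0_j=\emptyset$ and $U^0=C$. Step $t\ge1$ takes an $\eta$-model of $U^{t-1}$ and applies \eqref{ell} and \eqref{nash}--\eqref{grow} with $\Phi=\Phi_{t-1}$. It returns a number $\ell_t$ and a partial division $(A^t_1,\dots,A^t_m,U^t)$. If $U^t$ is null the method stops.

The iteration does not need coefficient vectors in $\Delta$, but it can report them. Let $\alpha^t\in\Delta$ be any solution of the linear inequalities
\begin{equation}\label{alpha}
\sum_j\alpha_j\mu_j(U^t)\le\Phi_t,\qquad
\alpha_i\ge r_{ij}\alpha_j\ \text{ for all thresholds of steps }1,\dots,t,
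\end{equation}
and let $u^t$ be its PVV. This is our main result.

\begin{prop}\label{main}
Suppose that (CD), (MAC) and (RD) hold. At every step $t\geq1$ the system \eqref{alpha} has a solution, and:
\begin{itemize}
\item[(i)] $(1-m^2\theta^t)\,v\le\ell_t\le v\le g(\alpha^t)\le(1+m^2\theta^t)\,v$;
\item[(ii)] $\sum_j\alpha^*_j\,|u^t_j-v|\le m^2\theta^t\,v$;
\item[(iii)] $A^{t-1}_j\subseteq A^t_j\subseteq B^*_j$ for all $j$, and $\sum_j\alpha^*_j\,\mu_j(U^t)\le m^2\theta^t\,v$.
\end{itemize}
In particular, either the method stops with $B^*$, or $u^t\to(v,\dots,v)$ and $\bigcup_tA^t_j=B^*_j$.

With the models of Proposition \ref{model}(a) the method is deterministic and uses at most $(10m^6/\theta)^m$ goods per step. With those of Proposition \ref{model}(b) it uses
\begin{equation}\label{size}
N_t=O\Big(m^8\theta^{-2}\log\frac{mt}{\theta\pi}\Big)
\end{equation}
sample points at step $t$, and the conclusions hold for all $t$ at once with probability at least $1-\pi$.
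\end{prop}

\begin{proof}
By \eqref{start} the initial partial division is $\Phi_0$-correct and $\Phi_t\le m^2\theta^tv$. By Proposition \ref{step} and induction, the $t$-th one is $\Phi_t$-correct and $\alpha^*$ solves \eqref{alpha}. This proves (iii). Proposition \ref{value} gives $0\le v-\ell_t\le2\eta\Phi_{t-1}\le\Phi_t$.

A point of $A^t_i$ satisfies $\alpha^t_jf_j\le\alpha^t_jr_{ij}f_i\le\alpha^t_if_i$ for all $j\ne i$, with the thresholds of the step at which it was assigned. So the maxsum partition for $\alpha^t$ gives $A_i^t$ to $i$. Both $u^t_j$ and $v$ therefore lie between $\mu_j(A_j^t)$ and $\mu_j(A_j^t)+\mu_j(U^t)$, and $|u_j^t-v|\le\mu_j(U^t)$. Averaging with $\alpha^*$ gives (ii). Averaging with $\alpha^t$ gives $g(\alpha^t)=\ip{\alpha^t}{u^t}\le v+\Phi_t$, which completes (i). The limits follow from $\alpha^*>0$.

For random models, allow step $t$ a failure probability $\pi/(t(t+1))$ conditionally on the past. These numbers sum to $\pi$.
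\end{proof}

A small change in the densities enforces (MAC) and (RD), and the rate is unaffected by how small the change is. We can therefore do without both assumptions.

\begin{prop}\label{general}
Suppose only (CD), and let $0<\eps<1$. Applied to the densities \eqref{pert} below, the method finds in at most
\[
T=\left\lceil\frac{\log(20m^4/\eps^2)}{\log(1/\theta)}\right\rceil
\]
steps disjoint pieces with $\mu_j(A_j)\ge v-\eps c_j/m$. The number
\[
\underline v=\min_j\Big\{(1-\eps)\mu_j(A_j)+\frac{\eps c_j}{m}\Big\}
\]
satisfies $(1-\eps)v\le\underline v\le v$. In the competitive case $\mu_j(A_j)\ge(1-\eps)v$ for all $j$. With random models these statements hold with probability at least $1-\pi$.
\end{prop}

\begin{proof}
Let $s:C\to[0,1]$ be a Borel injection. Put $Q=\lceil4m/\eps\rceil\le5m/\eps$, $H=mQ+1$ and $\kappa=1/(2mH^2)$, and define
\begin{equation}\label{pert}
h_j=\lfloor Qf_j/c_j\rfloor+1\in\{1,\dots,H\},\qquad
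f'_j=\frac{c_j}{Q}\,h_j\,(1+\kappa js).
\end{equation}
Then
\begin{equation}\label{close}
\max\{f_j,\,c_j/Q\}\le f'_j\le f_j+2c_j/Q .
\end{equation}
Two different values of $h_j/h_i$ differ by a factor of at least $1+H^{-2}$. For $i\ne j$ the quotient $(1+\kappa js)/(1+\kappa is)$ is strictly monotone in $s$ and varies by a factor of at most $1+H^{-2}/2$. Hence the value of $f'_j/f'_i$ determines $s$. As $\nu$ is nonatomic, the new measures $\mu_j'$ satisfy (CD), (MAC) and (RD). Let $v'\ge v$ be their maxmin value and $B'$ their maxmin partition.

We have $\min_j\mu'_j(C)\le2c$ and $\mu'_j(U)\ge c\,\nu(U)/Q$. The $\Phi_T$-correctness of the last partial division thus gives
\begin{equation}\label{stop}
\nu(U)\le2mQ\,\theta^T\le\frac{\eps}{2m^2}.
\end{equation}
From $B'_j\subseteq A_j\cup U$, \eqref{close} and $f_j\le mc_j$ we obtain
\[
\mu_j(A_j)\ge v'-\frac{2c_j}{Q}-mc_j\,\nu(U)\ge v-\frac{\eps c_j}{m}.
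\]
This implies $\underline v\ge(1-\eps)v$. Now give weight $1-\eps$ to a partition that extends the $A_j$, and weight $\eps/m$ to each partition that assigns all of $C$ to one coalition. By convexity the resulting vector is in $\mathcal P$, so $\underline v\le v$. In the competitive case $c_j/m=1/m\le v$.
\end{proof}

The last mixture is the device behind the lower bounds of \cite{l,dd}. The choice $\theta=1/m$ gives $T\le10+2\log(1/\eps)/\log m$, as announced.

\subsection{The algorithm}

Table \ref{tab} summarizes the randomized version. The only integrals in a step are the $2m$ numbers $a_j$ and $R_j$. The two optimization problems involve just these numbers and the sample.

\begin{table}[ht]
\caption{Initialization and generic step of the remainder method.}\label{tab}
\centering
\begin{tabular}{lp{0.68\columnwidth}}
\toprule
Stage & Computation\\
\midrule
initialization & $A_j=\emptyset$, $U=C$, $\Phi=mc$, $\eta=\theta/(10m^3)$\\
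\midrule
evaluate & $a_j=\mu_j(A_j)$ and $R_j=\mu_j(U)$\\
sample & an $\eta$-model of $U$, by Proposition \ref{model}(b)\\
bound & $\ell$, by the linear program \eqref{ell}\\
bargain & $y$ and $\beta$, by \eqref{nash}\\
assign & thresholds \eqref{thr}, new pieces \eqref{grow}, $\Phi\leftarrow\theta\Phi$\\
stop condition & $U$ is null or $\Phi$ is below the tolerance\\
\bottomrule
\end{tabular}
\end{table}

When the cake consists of $n$ homogeneous goods we can count all the operations. Computing one PVV directly costs $O(mn)$. Testing a target value is a generalized flow problem, which the algorithm of Jiang et al.\ \cite{jkls} solves to high accuracy in time $mn+(m+n)^{3/2}$, up to logarithmic factors. With few coalitions, our whole computation costs as much as a constant number of PVVs. We charge one unit for an arithmetic operation, an integer part or a uniform random number.

\begin{prop}\label{finite}
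There is an absolute constant $\gamma>0$ with the following property. Fix an integer $d\ge1$. Let good $l\le n$ be worth $k_{jl}/w_j$ to coalition $j$, with integers $0\le k_{jl}\le n^d$ and $1\le w_j\le n^d$, and let $m\le n^\gamma$. With probability at least $1-1/n$, a division giving every coalition at least $(1-n^{-d})v$ is found in $O(mn)$ operations.
\end{prop}

\begin{proof}
Lay out the goods as consecutive intervals of $[0,1]$, so that $\nu$ is Lebesgue measure. Apply Proposition \ref{general} with $s(x)=x$, $\eps=n^{-d}$, $\pi=1/n$ and $\theta=1/\lceil n^\gamma\rceil$, and stop as soon as $\nu(U)\le\eps/(2m^2)$. Then $T=O(1)$ and $N=O(n^{10\gamma}\log n)$. The final mixture is realized by dividing each good in the corresponding proportions.

The $f'_j$ are affine on each good. Each ratio $f'_j/f'_i$ determines $x$, so a threshold creates at most one cut point. The remainder is thus a list of at most $n+m^2T$ intervals, and the integrals and the sample cost $O(mn+N(m+\log n))$. To apply \eqref{grow} to an interval, find an index maximizing $\beta_jf'_j$ at each end. If it is the same at both ends, only that coalition can receive a part of the interval, and this part is found in $O(m)$ operations. Otherwise the closed interval contains a tie $\beta_if'_i=\beta_jf'_j$. There are at most $m^2$ such intervals, and each is handled in $O(m^2)$ operations.

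To solve \eqref{ell} and \eqref{nash} we need short rational data. Draw an $\eta/2$-model and round its entries within a factor $1\pm\zeta$. The goods that now belong to an $i$-cone are sandwiched between those that belonged to two $i$-cones with thresholds changed by factors $1\pm O(\zeta)$. The function $\log(f_j'/f_i')$ is injective with slope at least $\kappa/2$ in absolute value. So the preimages of these two cones differ by a set of length $O(m\zeta/\kappa)$. Moreover $f'_i\le(m+1)c_i$, and $R_i\ge c_i\eps/(2m^2Q)$ before stopping. Hence some $\zeta=n^{-O(1)}$ leaves an $\eta$-model, with entries of $O(\log n)$ bits. Each $r_{ij}$ is zero or a quotient of two entries, so $a$ and $R$ have $m^{O(1)}\cdot O(\log n)$ bits.

Problem \eqref{ell} is a linear program. Give each $j$ an extra good, worth $a_j+2\eta R_j$ to $j$ alone. Then \eqref{nash} is a Nash bargaining problem with linear utilities over divisible goods and disagreement utilities $\ell\ge0$. Such problems are solved exactly in polynomial time \cite{vz}. The cost of the two programs is a fixed polynomial in $m$, $N$ and the bit length, which is $O(n)$ if $\gamma$ is small enough.
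\end{proof}

\subsection{An example on which PVVs are slow}

A \emph{PVV method} chooses vectors $\alpha\in\Delta$, adaptively and possibly at random, and observes only $u^\alpha$. Its memory and computing power are unlimited. The subgradient algorithms of \cite{dd,dd2} and the cutting plane methods are of this kind.

\begin{prop}\label{lower}
Let $m\ge4$ be even and $0<\eps\le m^{-20}$. Suppose that, for every competitive problem satisfying (CD), (MAC) and (RD), a PVV method makes at most $T$ queries and returns a number within $\eps v$ of $v$ with probability at least $2/3$. Then
\[
T\ge\frac{m\log(1/\eps)}{435\log m}.
\]
\end{prop}

\begin{proof}
Let $\delta=10^{-3}m^{-2}$ and $\omega_k=(m+1)^{-k}$. Let $L\ge1$ be the largest integer with $\eps\le m^{-9L-11}$, and put $\zeta=\delta^{L+1}$. Since $(m+1)/\delta\le m^9$ and $10m^2/\delta\le m^{11}$,
\begin{equation}\label{Lbound}
10\,\eps\le\frac{\omega_L\zeta}{m^2},\qquad L\ge\frac{\log(1/\eps)}{29\log m}.
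\end{equation}

\emph{The cakes.} Group the players in pairs and write $i'$ for the partner of $i$. Each pair $p$ has \emph{digits} $\sigma_{p,1},\dots,\sigma_{p,L}$, all independent and uniform on $[0,1]$. For $i\in p$ and $0\le k\le L$ put
\[
b^k_i=1\pm\sum_{l=1}^k\delta^l\sigma_{p,l},
\]
with opposite signs for the two partners. Thus $b_i^k+b_{i'}^k=2$ and $|b^k_i-1|\le10^{-3}$. Level $k\in\{1,\dots,L\}$ has one good $G^{k,i}$ for each player $i$. Its value to player $j$ is $\omega_k$ times
\[
\begin{cases}
1+10\delta^k & \text{if } j=i,\\
b_i^{k-1}/b_j^{k-1}-10\delta^k+1/b_j^{k-1}-1/b_j^k & \text{if } j=i',\\
b_i^{k-1}/b_j^{k-1} & \text{otherwise.}
\end{cases}
\]
Level $L+1$ has two goods, each worth $\omega_L/(2b^L_j)$ to $j$. Level $k\le L$ is worth $\omega_{k-1}/b_j^{k-1}-\omega_k/b_j^k$ to $j$. So the levels from $k$ on are together worth $\omega_{k-1}/b_j^{k-1}$, and the whole cake is worth $1$.

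Call this the \emph{plain} cake. In the \emph{$p$-marked} cake, the values of the last two goods are multiplied by $1+\zeta$ and $1-\zeta$ for one member of $p$, and by $1-\zeta$ and $1+\zeta$ for the other. In all cakes each good is a copy of $[-1,1]$, over which player $j$ spreads its value with density $(1+\eps jx/m)/2$. All three assumptions hold, and this tilt changes the measure of any set by a factor within $1\pm\eps$.

For a query $\alpha$ let $q^k_j=\log(\alpha_j/b^k_j)$. Players with $\alpha_j=0$ receive nothing and are ignored. For $l\ge k$ we have $|q_j^l-q_j^{k-1}|\le1.01\,\delta^k$. At a point of level $k$, the logarithm of $\alpha_j$ times the density of $j$ equals $q_j^{k-1}+e_j$ plus a term independent of $j$. On $G^{k,i}$,
\begin{equation}\label{err}
9\delta^k\le e_i\le11\delta^k,\qquad-12\delta^k\le e_{i'}\le-8\delta^k,\qquad
|e_j|\le\delta^k\quad(j\ne i,i'),
\end{equation}
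and on level $L+1$ we have $|e_j|\le2\delta^{L+1}$. These estimates hold with or without the tilt.

\emph{The values.} Ignore the tilt for a moment and let $W=\sum_{k=1}^L\omega_k(1+10\delta^k)+\omega_L/m\le1$. For $\alpha=b^L/m\in\Delta$ all the $q^L_j$ are equal, so by \eqref{err} each $G^{k,i}$ goes to $i$. Hence the plain cake has $v\le g(\alpha)=W$.

In a marked cake give each $G^{k,i}$ to $i$, and let $\lambda=1/(m-2+2/(1+\zeta))\ge1/m+\zeta/m^2$. Each $j\in p$ takes the fraction $2\lambda b_j^L/(1+\zeta)<1$ of the last good it prefers. Each other $j$ takes fractions of the last two goods adding up to $2\lambda b_j^L$. This uses up both goods and gives everyone $\lambda\omega_L$ from them. By \eqref{Lbound}, $v\ge W+10\eps$. With the tilt restored, a correct answer is at most $(1+\eps)^2W\le W+3\eps$ on the plain cake, and at least $(1-\eps)^2(W+10\eps)\ge W+7\eps$ on a marked one.

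\emph{What a query reveals.} For $1\le k\le L+1$ let
\[
P_k=\{j:\ q_j^{k-1}\ge\max_iq_i^{k-1}-30\delta^k\}.
\]
This set depends only on $\alpha$ and on the digits of index less than $k$, and $P_{k+1}\subseteq P_k$. From level $k$ on, the logarithms above differ from $q_j^{k-1}$, plus a common term, by at most $15\delta^k$. So only players in $P_k$ receive anything on these levels. Moreover, if $i'$ receives part of $G^{k,i}$, then \eqref{err} gives $q_{i'}^{k-1}\ge q_j^{k-1}+7\delta^k$ for all $j\ne i'$, and so $i'\in P_{k+1}$.

For $k\le L$, say that the query \emph{exposes} $(p,k)$ if $|P_k|\ge2$ and $P_{k+1}$ meets $p$. It then exposes $(p,l)$ for all $l\le k$. We claim the following.
\begin{quote}
$(*)$ If two plain cakes differ only in $\sigma_{p,k}$ and a query exposes $(p,k)$ in neither, then it has the same answer in both.
\end{quote}
The levels before $k$ and the set $P_k$ are the same in the two cakes. If $P_k=\{j\}$, then $j$ takes all the other levels, and they are worth $\omega_{k-1}/b_j^{k-1}$ in both. Otherwise $P_{k+1}$ misses $p$ in both cakes. On level $k$ the only values that change are those of $G^{k,i}$ to $i'$ for $i\in p$, and $i'$ receives none of that good. The later levels go to players outside $p$. Their densities change only on the goods $G^{l,i}$ and $G^{l,i'}$ with $i\in p$, through the common factors $b_i^{l-1}$ and $b_{i'}^{l-1}$. These two goods are divided in the same way, and the factors add up to $2$. This proves $(*)$.

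Likewise, marking $p$ does not affect a query that does not expose $(p,L)$. Either one player takes both of the last goods, or the members of $p$ take no part of them.

\emph{Counting.} Run the method on the plain cake, and let $X$ be the number of pairs $(p,k)$ that are exposed at some time. With the same random choices, the run on the $p$-marked cake is identical unless $(p,L)$ is exposed. Both runs succeed with probability at least $1/3$, and then their answers differ. Therefore
\begin{equation}\label{many}
\mathbb EX\ge mL/6 .
\end{equation}
Let $\tau_{p,k}$ be the first time at which $(p,k)$ is exposed, and let $\tau_{p,0}=1$. These times are nondecreasing in $k$. Each exposed $(p,k)$ is of at least one of three kinds.
\begin{enumerate}
\item At time $\tau_{p,k}$ we have $|P_{k+1}|=1$. A query has at most one such $(p,k)$, so there are at most $T$ of them.
\item $\tau_{p,k}\ge\tau_{p,k-1}+m$. There are at most $T/m$ of these for each $p$, hence at most $T/2$ in all.
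\item $\tau_{p,k}<\tau_{p,k-1}+m$, and at time $\tau_{p,k}$ we have $|q_i^k-q_j^k|\le30\delta^{k+1}$ for some $i\in p$ and $j\ne i$.
\end{enumerate}
To bound the probability of the third kind, fix the random choices of the method and all digits but $\sigma_{p,k}$. By $(*)$, the runs for two values of $\sigma_{p,k}$ make the same queries up to and including the first one that exposes $(p,k)$ in either run. So for each $t$, all values with $\tau_{p,k}\ge t$ produce the same $t$-th query. Also $\tau_{p,k-1}$ is the same for all values, because whether a query exposes $(p,k-1)$ does not depend on $\sigma_{p,k}$. Only $m$ fixed queries are therefore involved. For each of them and for given $i,j$, the difference $q_i^k-q_j^k$ is monotone in $\sigma_{p,k}$, with slope at least $\delta^k/1.001$ in absolute value. The inequality in item 3 thus has probability at most $61\delta$. The third kind has probability at most $m\cdot2m\cdot61\delta=0.122$, and
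\[
\mathbb EX\le\tfrac32T+0.061\,mL .
\]
Together with \eqref{many} this gives $T\ge mL/15$, and \eqref{Lbound} ends the proof.
\end{proof}

\section{Concluding remarks}

The method can be read as a procedure run by a referee. The coalitions report what their own piece and the remainder are worth to them, and taste some random morsels of the remainder. The referee lets them bargain over the morsels and then serves most of what is left. Nothing served is ever taken back. With $\theta=1/m$ this takes $O(1+\log(1/\eps)/\log m)$ rounds. A referee who only proposes maxsum partitions and collects their values needs, for small $\eps$, of the order of $m$ times as many.

The gain is in the number of passes over the cake, and in total time when the goods far outnumber the coalitions. We do not claim that the method is faster on small examples. Three questions remain.
\begin{itemize}
\item The factor $m^8$ in \eqref{size} has not been optimized. How small a sample still halves the error at each step?
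\item The deterministic models have size exponential in $m$. Can models of polynomial size be built from a few rounds of integration, without sampling?
\item For PVV methods, Proposition \ref{lower} and the cutting plane bound differ by a factor $\log m$. We do not know which of the two is sharp.
\end{itemize}

\end{document}
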